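\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\sD}{\mathsf D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ad}{ad}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

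\title{Compressibility of nonlinear elliptic solution operators:\\
optimal expression rates for neural and spectral surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that data-to-solution maps of analytic, nonlinear elliptic systems are compressible in wavelet coordinates. For a periodic problem with inputs in a ball of $H^\alpha$, $\alpha>d/2$, replacing every wavelet coefficient of the solution by a polynomial with $n$ monomials causes a worst-case error $O(n^{-2\alpha/d+\delta})$ in each Sobolev norm below the regularity of the solution. The monomials are selected by weights that do not depend on the equation. It follows that sparse-grid interpolants and ReLU networks with $N$ parameters approximate the whole operator at the rate at which $N$ coefficients approximate a single solution, up to the exponent $2\alpha/d$. For the diffusion equation this is optimal. It also follows that least squares learns the operator from $M$ random solves with error $O(M^{-2\alpha/d+\delta})$. For the diffusion equation in the energy norm, this exponent is twice what any method with outputs in the span of the snapshots can reach. Corresponding results hold for Dirichlet problems on smooth domains. Finally, with a Fourier encoder, networks keep the optimal rate while spectral surrogates do not; for discontinuous coefficients the gap is superpolynomial.
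\end{abstract}

\section{Introduction}
An operator surrogate replaces the data-to-solution map of a partial differential equation (PDE) by an encoder, a finite-parametric map between coefficient vectors, and a decoder. When the data have finite regularity, truncation in the encoder and decoder limits the rate of convergence. We ask whether the nonlinear map between them has to cost anything more, and whether it matters if that map is a neural network (NN) or a polynomial.

\subsection{Existing results}
Herrmann, Schwab and Zech \cite{HSZ} gave a common construction of neural and spectral surrogates for holomorphic maps between scales of Hilbert spaces, with the same worst-case rate for both. Their principal example is the map $a\mapsto u$ defined by
\begin{equation}\label{eq:darcy}
-\nabla\cdot((\bar a+a)\nabla u)=f\quad\text{on }\T^d,\qquad \int_{\T^d}u=0 .
\end{equation}
For $a$ in a ball of $H^\alpha$, $\alpha>3d/2$, and errors in $H^t$, $0\le t\le1$, they obtain every exponent below
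\begin{equation}\label{eq:old}
\min\Big\{\frac\alpha d-\frac32,\ \frac{\alpha+1-t}{2d}-\frac34\Big\}
\end{equation}
in terms of the number of parameters. This is less than half the exponent $(\alpha+1-t)/d$ of the decoder. A recent survey is \cite{SWZ}. Learning rates for holomorphy classes are studied in \cite{ADM,HWZ}, and Li and Zhang \cite{LZ} proved that holomorphic maps preserve the decay exponent of Kolmogorov widths. Widths do not count the parameters of the coefficient map, and holomorphy does not prevent even its linear part from being a dense matrix.

The closest results concern the linear diffusion equation with a coefficient expanded in locally supported functions. Following \cite{BCM}, Bachmayr, Cohen, D\~ung and Schwab \cite{BCDS} obtained fully discrete mean-square rates arbitrarily close to $\alpha/d$ in $H^1$, for H\"older exponents $\alpha\le1$ and $d\in\{2,3\}$. Bachmayr and Voulis \cite{BV} attain these rates with an adaptive Galerkin method and give numerical evidence for $\alpha>1$. Rates for networks can also be obtained by emulating a solver for a known equation \cite{KLM,MS}; this yields neither sparse polynomials nor a construction from operator queries.

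For \emph{linear} operators, wavelet compression is classical \cite{BCR,CDD01}, and locality permits recovery from few solves \cite{SO}. Compositions with a nonlinearity can be evaluated sparsely on index sets adapted to the input \cite{CDD03}, and a network architecture modelled on wavelet compression was proposed in \cite{FBY}. As to comparisons between architectures, \cite{EP} separates compositional from superpositional approximation on classes of functions, and the experiments in \cite{WHOZ} favour Fourier neural operators over polynomials for rough inputs.

\subsection{Contributions}
Our main result, Theorem~\ref{thm:comp}, extends wavelet compression to nonlinear solution operators. The entries in a row of a matrix become the monomials in one output coefficient. The theorem covers analytic elliptic systems of any order on the torus, fully nonlinear ones included, and quasilinear Dirichlet problems on smooth domains. The input set need not be small. We obtain three further results.
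\begin{enumerate}
\item Neural and spectral surrogates for \eqref{eq:darcy} have the exact worst-case exponent $\min\{\alpha+1-t,2\alpha\}/d$ for all $\alpha>d/2$ (Theorems~\ref{thm:rate} and~\ref{thm:lower}). For $d=2$, $\alpha=4$, $t=1$ this is $2$, where \eqref{eq:old} is $1/4$. The spectral surrogate is interpolated from $N$ scalar queries.
\item Random solves suffice to learn the operator faster than the widths of its range decay (Theorem~\ref{thm:learn}).
\item With the Fourier encoder of \cite{HSZ}, networks are strictly more expressive than spectral surrogates for \eqref{eq:darcy} (Theorem~\ref{thm:lower} and Corollary~\ref{cor:rough}).
\end{enumerate}
The proof rests on a Banach algebra of power series whose monomials are weighted by the cost of a connecting tree. We solve the PDE in this algebra by the implicit function theorem. The estimates use the frequency splitting of Bony \cite{Bo} and commutator conditions in the manner of Beals \cite{Be}. The linearization is inverted by a lemma of Wiener type, in the spirit of \cite{Ja}, which we derive from Allan's local principle \cite{Al}.

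\subsection{Layout of this text}
Section~\ref{sec:set} introduces the index sets and the class of equations, and Section~\ref{sec:main} states the results. Section~\ref{sec:proof} proves a local expansion of the solution operator, from which Section~\ref{sec:int} derives the upper bounds. Section~\ref{sec:ex} verifies the assumptions for several classes of PDEs and proves the lower bounds.

\subsection{Notation}
We write $\T^d=\R^d/\Z^d$, $H^s=H^s(\T^d)$ and $\langle v,w\rangle=\int vw$. The distance on $\T^d$ is $|x-y|$. Spaces of scalar and of vector-valued functions carry the same name. Inputs and solutions are real; in Section~\ref{sec:proof} the spaces are complexified. The relations $\lesssim$ and $\simeq$ hide constants independent of indices and discretization parameters.

\section{Setting}\label{sec:set}
\subsection{Framework}
As in \cite{HSZ}, a surrogate has the form $\cD\circ\tilde G\circ\cE$, where $\cE$ takes a function to its coefficients in a basis and $\cD$ synthesizes a function from coefficients. In a \emph{neural} surrogate, $\tilde G$ is a ReLU network, and its size is the number of nonzero weights and biases. In a \emph{spectral} surrogate, the $\mu$-th component of $\tilde G$ belongs to $\bbP_{\Gamma_\mu}={\rm span}\{y^\nu:\nu\in\Gamma_\mu\}$. Here $\Gamma_\mu$ is a downward closed set of finitely supported multiindices: $\nu'\le\nu\in\Gamma_\mu$ implies $\nu'\in\Gamma_\mu$. The size is $\sum_\mu|\Gamma_\mu|$.

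\subsection{Representation systems}
The \emph{Fourier basis} consists of the tensor products of sines and cosines. Unless it is named explicitly, we use instead the periodized tensor product Meyer wavelets $(\psi_\lambda)_{\lambda\in\cI}$, a real orthonormal basis of $L^2$ \cite{Me}. An index has a level $|\lambda|\in\N_0$ and a centre $x_\lambda\in2^{-|\lambda|}\Z^d/\Z^d$, and at most $2^d$ indices share both. For every $A>0$,
\begin{equation}\label{eq:wav}
\supp\hat\psi_\lambda\subset\{\xi:1+|\xi|\simeq2^{|\lambda|}\},\qquad
|\psi_\lambda(x)|\le C_A2^{d|\lambda|/2}(1+2^{|\lambda|}|x-x_\lambda|)^{-A}.
\end{equation}
We identify $v$ with its coefficients $v_\lambda=\langle v,\psi_\lambda\rangle$ and give $H^s$, $s\in\R$, the equivalent norm $\|v\|_s^2=\sum_\lambda2^{2s|\lambda|}|v_\lambda|^2$. The input sets of main interest are
\[
B_r^\alpha=\{a:\|a\|_\alpha\le r\},\qquad
C_r^\alpha=\{a:|a_\lambda|\le r2^{-(\alpha+d/2)|\lambda|}\text{ for all }\lambda\}.
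\]
Both are compact in $H^s$ for every $s<\alpha$.

\subsection{Index sets}
Let $\theta(\mu,\lambda)=1+2^{\min\{|\mu|,|\lambda|\}}|x_\mu-x_\lambda|$. Counting centres gives
\begin{equation}\label{eq:count}
\sum_{|\lambda|=k}\theta(\mu,\lambda)^{-d-1}\lesssim2^{d(k-|\mu|)_+}.
\end{equation}
For $|\mu|=j$ and $|\lambda|=k$ put
\begin{equation}\label{eq:omega}
\omega(\mu,\lambda)=C_0\,2^{d(k-j)_+}\big(1+\min\{k,|k-j|\}\big)^2\,\theta(\mu,\lambda)^{d+1}.
\end{equation}
By \eqref{eq:count} we can fix $C_0=C_0(d)$ such that $\sum_\lambda\omega(\mu,\lambda)^{-1}\le1/16$ for all $\mu$.

A \emph{marked tree} is a finite, ordered, rooted tree with vertices labelled by elements of $\cI$, in which some vertices other than the root are marked. Its \emph{cost} is the product of $\omega(\text{parent},\text{child})$ over all edges. Its \emph{multiindex} $\nu$ records the number $\nu_\lambda$ of marked vertices with label $\lambda$. Let $w_\mu(\nu)$ be the infimum of the costs of all marked trees with root label $\mu$ and multiindex $\nu$.

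\begin{lemma}\label{lem:w}
The weight $w_\mu(\nu)$ is nondecreasing in $\nu$. Moreover $w_\mu(0)=1$, $w_\mu(e_\mu)\le C_0$, $w_\mu(\nu)\ge16^{|\nu|}$, and
\begin{equation}\label{eq:w}
w_\mu(\nu+\nu')\le w_\mu(\nu)w_\mu(\nu'),\qquad
w_\mu(\nu)\le\omega(\mu,\lambda)w_\lambda(\nu),\qquad
\sum_\nu\frac{3^{|\nu|}}{w_\mu(\nu)}\le2 .
\end{equation}
\end{lemma}
\begin{proof}
Monotonicity follows by removing marks. The next three claims follow from the definition, since $\omega(\mu,\mu)=C_0$ and $\omega\ge16$. The first two inequalities in \eqref{eq:w} follow by merging two roots and by adding a new root. For the third, let $Z_h(\mu)$ be the sum of $3^{|\nu|}/\text{cost}$ over the marked trees with root label $\mu$ and height at most $h$. Then $Z_0=1$. Each child of the root is either unmarked or marked, which gives a factor $1+3$. So $Z_h\le2$ implies
\[
Z_{h+1}(\mu)=\sum_{i\ge0}\Big(\sum_\lambda\frac{4Z_h(\lambda)}{\omega(\mu,\lambda)}\Big)^i\le\sum_{i\ge0}2^{-i}=2.\qedhere
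\]
\end{proof}

Finitely many coarse variables will be given a higher degree. For $J\in\N$ let $\cI_J=\{\lambda:|\lambda|<J\}$ and $d_J=|\cI_J|$. For $q\in\N$ and $n>0$ define the downward closed sets
\begin{equation}\label{eq:Gamma}
\Lambda_\mu(n)=\{\nu:\supp\nu\cap\cI_J=\emptyset,\ w_\mu(\nu)\le n\},\qquad
\Gamma_\mu(q,n)=\{0,\dots,q\}^{\cI_J}\times\Lambda_\mu(n).
\end{equation}
They are empty for $n<1$, and \eqref{eq:w} gives
\begin{equation}\label{eq:card}
\sum_{\nu\in\Lambda_\mu(n)}3^{|\nu|}\le2n,\qquad|\Gamma_\mu(q,n)|\le2n(q+1)^{d_J}.
\end{equation}

\subsection{Operator equations}\label{sec:eq}
Fix $\kappa\ge0$. For a function $\phi$ and an operator $T$ let $\ad_\phi T=\phi T-T\phi$. For $m\in\N_0$ let $\Psi_m$ be the class of linear operators $T$ on $C^\infty(\T^d)$ such that
\[
\ad_{\phi_1}\cdots\ad_{\phi_l}T:H^\tau\to H^{\tau+m+l}\quad\text{is bounded}
\]
for all $l\ge0$, all trigonometric polynomials $\phi_1,\dots,\phi_l$ and all $\tau>-\kappa$. We use the same symbol for matrices of such operators.

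The Leibniz rule gives $\Psi_m\Psi_{m'}\subset\Psi_{m+m'}$, and $\partial^\gamma\Psi_m\subset\Psi_0$ for $|\gamma|\le m$. If $L\in\Psi_0$ is an isomorphism of every $H^\tau$, $\tau>-\kappa$, then $L^{-1}\in\Psi_0$, because $\ad_\phi L^{-1}=-L^{-1}(\ad_\phi L)L^{-1}$. A Fourier multiplier with a symbol of order $-m$ belongs to $\Psi_m$ for every $\kappa$, since a commutator with an exponential takes a difference of the symbol.

Write $\sD u=(\partial^\gamma u)_{|\gamma|\le m}$. We consider systems of the form
\begin{equation}\label{eq:eq}
u=S\,\Phi(g,a,\sD u).
\end{equation}
Here $S\in\Psi_m$ is real, $g$ is a fixed vector of functions, $a$ is the scalar input, and $\Phi$ is a real analytic map on an open subset of a Euclidean space, applied pointwise. An elliptic problem takes this form after inversion of a fixed linear elliptic operator; see Section~\ref{sec:ex}.

\section{Main results}\label{sec:main}
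\begin{assumption}\label{ass}
Let $\alpha>s_0>d/2$, $0\le\kappa\le\alpha$ and $g\in H^\alpha$. The input set $K$ is compact in $H^s$ for every $s<\alpha$.
\begin{enumerate}
\item The map $\cG$ is continuous from an $H^{s_0}$-neighbourhood of $K$ to $H^{s_0+m}$, and $u=\cG(a)$ solves \eqref{eq:eq} there. Moreover $\cG(K)\subset H^{s+m}$ for every $s<\alpha$.
\item For $a\in K$ let $B$ be the derivative of $\Phi$ in its last argument at $(g,a,\sD\cG(a))$. Then $I-SB\sD$ is injective on $H^{s_0+m}$. For every smooth $B'$ sufficiently close to $B$ in $H^{s_0}$, the operator $I-SB'\sD$ is an isomorphism of $H^{\tau+m}$ for all $\tau>-\kappa$.
\end{enumerate}
\end{assumption}

Part (ii) asks that the solution be nondegenerate and that the classical shift theorem hold for linear problems with smooth coefficients. For elliptic systems on the torus one can take $\kappa=\alpha$, and for second order Dirichlet problems $\kappa=1/2$. The results below apply to each component of $\cG$, so we write them for scalar outputs, with $\cG_\mu(a)=\langle\cG(a),\psi_\mu\rangle$.

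\subsection{Compression of the solution operator}
\begin{theorem}\label{thm:comp}
Let Assumption~\ref{ass} hold and let $\delta>0$. There are $J$ and $C$ such that for every $n\in\N$ one can find sets $\Gamma_\mu$ of the form \eqref{eq:Gamma} with $|\Gamma_\mu|\le n$, and polynomials $p_\mu\in\bbP_{\Gamma_\mu}$, $\mu\in\cI$, for which
\[
\sup_{a\in K}\Big\|\cG(a)-\sum_{\mu\in\cI}p_\mu(a)\psi_\mu\Big\|_{\alpha+m-\delta}\le C\,n^{-(\alpha+\kappa)/d+\delta}.
\]
\end{theorem}
The same bound $n$ on the number of monomials applies at every level.

\subsection{Worst-case error for spectral and NN operator surrogates}
\begin{theorem}\label{thm:rate}
Let Assumption~\ref{ass} hold, let $t<\alpha+m$ and $\delta>0$, and put
\begin{equation}\label{eq:R}
R=\frac{\min\{\alpha+m-t,\ \alpha+\kappa\}}d .
\end{equation}
There is $C$ such that for every $N\in\N$ the bound
\[
\sup_{a\in K}\|\cG(a)-\tilde\cG_N(a)\|_t\le CN^{-R+\delta}
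\]
is attained by each of the following:
\begin{enumerate}
\item a spectral surrogate of size at most $N$, computed linearly from at most $N$ values $\cG_\mu(a)$ at nonadaptively chosen pairs $(a,\mu)$ with $a$ in a neighbourhood of $K$;
\item a neural surrogate of size at most $N$, with either the wavelet or the Fourier encoder and decoder.
\end{enumerate}
\end{theorem}

\subsection{Mean-square error from random solves}
Let $\pi$ be the probability measure on $C_r^\alpha$ under which the coefficients are independent and uniformly distributed.
\begin{theorem}\label{thm:learn}
Let Assumption~\ref{ass} hold with $K=C_r^\alpha$, and let $t<\alpha+m$ and $\delta>0$. Draw $a_1,\dots,a_M$ independently from $\pi$. Fitting finitely many $\cG_\mu$ by least squares on sets of the form \eqref{eq:Gamma}, all from the same data $(a_i,\cG(a_i))_{i\le M}$, gives a spectral surrogate $\hat\cG_M$ with
\[
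\Big(\E\int\|\cG(a)-\hat\cG_M(a)\|_t^2\,d\pi(a)\Big)^{1/2}\le CM^{-(\alpha+\kappa)/d+\delta}.
\]
\end{theorem}
The estimator is specified in Section~\ref{sec:ls}.

\subsection{Optimality, and separation of the two architectures}
In this subsection $\cG$ is the solution map of \eqref{eq:darcy} with $\bar a=1$ and $f=2\pi\sin(2\pi x_1)$. For $\alpha>d/2$ and small $r$ it satisfies Assumption~\ref{ass} on $B^\alpha_r$ and $C^\alpha_r$, with $m=1$ and $\kappa=\alpha$ (Section~\ref{sec:torus}).

\begin{theorem}\label{thm:lower}
Let $\alpha>d/2$, $t<\alpha+1$ and $\delta>0$, and let $r>0$ be sufficiently small.
\begin{enumerate}
\item If $\tilde\cG(a)$ depends only on $N$ linear functionals of $a$, then $\sup_{a\in B_r^\alpha}\|\cG(a)-\tilde\cG(a)\|_t\gtrsim N^{-R}$.
\item If $W\subset H^1$ is a subspace of dimension at most $M$, then $\int\dist_{H^1}(\cG(a),W)^2\,d\pi(a)\gtrsim M^{-2\alpha/d}$.
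\item Let $p$ be an $H^t$-valued polynomial in the Fourier coefficients of $a$, with exponents in a downward closed set of cardinality at most $N$. Then
\[
\sup_{a\in B_r^\alpha}\|\cG(a)-p(a)\|_t\gtrsim N^{-\min\{\alpha/d,\ 2\alpha/d-1\}-\delta}.
\]
\end{enumerate}
\end{theorem}

A surrogate of size $N$ reads at most $N$ coordinates, so by (i) the exponent $R$ is optimal for every linear encoder and every decoder. Part (ii) applies to each method whose predictions lie in the span of $M$ computed solutions, such as reduced basis methods, principal component decoders, and polynomial fits with one index set for all outputs. Theorem~\ref{thm:learn} doubles the exponent allowed by this bound. By (iii) and Theorem~\ref{thm:rate}(ii), with the Fourier encoder the neural exponent exceeds the spectral one if $t<1$, and also if $t=1$ and $\alpha<d$.

\begin{remark}
The exponent $2\alpha/d$ in Theorem~\ref{thm:comp} is optimal too. Keeping only the outputs with $2^{d|\mu|}\le n^\eps$ gives a map that reads $O(n^{1+\eps})$ coordinates. The discarded outputs are negligible in $H^t$ when $t$ is sufficiently negative. A larger exponent would therefore contradict (i) for small $\eps$.
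\end{remark}

\begin{corollary}\label{cor:rough}
Let $0<\alpha\le d/2$ and $K=\{a:\|a\|_\alpha\le1,\ \|a\|_{L^\infty}\le1/2\}$. Use the Fourier encoder and decoder, and measure the worst-case error on $K$ in $H^1$. Neural surrogates of size $N$ attain $O(N^{-c})$ for some $c>0$. Spectral surrogates of size $N$ attain $O(N^{-c})$ for no $c>0$.
\end{corollary}

\section{Proof of the local expansion}\label{sec:proof}
Throughout this section we fix
\begin{equation}\label{eq:sigma}
s\in[s_0,\alpha],\qquad0<d\sigma<s+\min\{s,\kappa\}.
\end{equation}
Let $Y=\{y\in[0,\infty)^\cI:\|y\|_s\le1\}$. For a complex array $F=(F_{\mu\nu})$ define
\[
F^*_\mu(y)=\sum_\nu w_\mu(\nu)^\sigma|F_{\mu\nu}|\,y^\nu,\qquad
\|F\|_{\cA^t}=\sup_{y\in Y}\|F^*(y)\|_t .
\]
The arrays of finite norm form a Banach space $\cA^t$: each coefficient is a bounded functional and $F\mapsto F^*$ is countably subadditive, so absolutely convergent series converge. We identify $F\in\cA^t$ with the map
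\[
F(h)=\sum_\mu\psi_\mu\sum_\nu F_{\mu\nu}h^\nu\in H^t,\qquad\|h\|_s\le1 .
\]
This map is holomorphic on the open ball, and $\|F(h)\|_t\le\|F\|_{\cA^t}$. We write $\cA=\cA^s$. By Lemma~\ref{lem:w}, $\cA$ contains the identity map ${\rm Id}$, and it contains $H^s$ isometrically as the constant maps. A linear operator $T$ acts by $F\mapsto T\circ F$. We call $T$ a \emph{finite matrix} if only finitely many of the numbers $T_{\mu\lambda}=\langle T\psi_\lambda,\psi_\mu\rangle$ are nonzero.

\subsection{Auxiliary results}
\begin{lemma}\label{lem:lin}
Each $T\in\Psi_m$ is bounded from $\cA$ to $\cA^{s+m}$. Each $T\in\Psi_1$ is a limit of finite matrices in the operator norm on $\cA$.
\end{lemma}
\begin{proof}
By \eqref{eq:w}, $(TF)^*_\mu\le\sum_\lambda\omega(\mu,\lambda)^\sigma|T_{\mu\lambda}|F^*_\lambda$. We claim that the block $|\mu|=j$, $|\lambda|=k$ of the nonnegative matrix $(\omega(\mu,\lambda)^\sigma|T_{\mu\lambda}|)$ has norm $\lesssim2^{-\eps|j-k|}$ from $H^s$ to $H^{s+m}$, for some $\eps>0$. The first assertion then follows from Young's inequality. For $m=1$ the blocks have the summable norms $O(2^{-j-\eps|j-k|})$ on $H^s$, which gives the second.

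Fix $\mu$ with $|\mu|=j$, and $\tau>-\kappa$. Let $\phi(x)=e^{2\pi\mathrm i\,e\cdot(x-x_\mu)}-1$, where $e$ is a coordinate vector. Let $f\in H^{-\tau}$ be the functional $v\mapsto\langle Tv,\psi_\mu\rangle$. We have
\[
T\phi^l=\sum_{i=0}^l\binom li(-1)^i\phi^{l-i}\ad_\phi^iT,
\qquad
\|\phi^{l-i}\psi_\mu\|_{-\tau-m-i}\lesssim2^{-j(\tau+m+l)},
\]
where the estimate follows from \eqref{eq:wav}. The operator $\ad_\phi$ depends on $\mu$ only through a unimodular factor. Hence $\|\phi^lf\|_{-\tau}\lesssim2^{-j(\tau+m+l)}$ for each $l$, uniformly in $\mu$.

For fixed $i$, the functions $\eta_\lambda=2^{ki}(\phi(x_\lambda)-\phi)^i\psi_\lambda$, $|\lambda|=k$, satisfy \eqref{eq:wav} with other constants. Schur's test gives $\|\sum c_\lambda\eta_\lambda\|_\tau\lesssim2^{k\tau}\|c\|_{\ell^2}$. Expanding $\phi(x_\lambda)^l=(\phi+(\phi(x_\lambda)-\phi))^l$ and using duality, we get
\[
\Big(\sum_{|\lambda|=k}|\phi(x_\lambda)|^{2l}|T_{\mu\lambda}|^2\Big)^{1/2}
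\lesssim\sum_{i=0}^l2^{k(\tau-i)}\|\phi^{l-i}f\|_{-\tau}
\lesssim2^{\tau(k-j)-mj-l\min\{j,k\}} .
\]
Summing over the $d$ choices of $e$ and adding the case $l=0$ yields, for every $l$,
\[
\Big(\sum_{|\lambda|=k}\theta(\mu,\lambda)^{2l}|T_{\mu\lambda}|^2\Big)^{1/2}\lesssim2^{\tau(k-j)-mj}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:count}, for every $A$ and every $c\ge0$,
\[
\sum_{|\mu|=j}\Big(\sum_{|\lambda|=k}\theta^A|T_{\mu\lambda}|c_\lambda\Big)^2
\lesssim2^{2\tau(k-j)-2mj}\sum_{\mu,\lambda}\theta^{-d-1}c_\lambda^2
\lesssim2^{2\tau(k-j)-2mj+d(j-k)_+}\|c\|_{\ell^2}^2 .
\]
The norm of the block from $H^s$ to $H^{s+m}$ is therefore at most a constant times
\[
(1+|k-j|)^{2\sigma}\,2^{(\tau-s)(k-j)+d\sigma(k-j)_++d(j-k)_+/2}.
\]
For $k\ge j$ choose $-\kappa<\tau<s-d\sigma$, as \eqref{eq:sigma} permits. For $k<j$ choose $\tau>s+d/2$. This proves the claim.
\end{proof}

\begin{lemma}\label{lem:alg}
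The space $\cA$ is closed under pointwise products, and $\|FG\|_\cA\lesssim\|F\|_\cA\|G\|_\cA$.
\end{lemma}
\begin{proof}
Let $c_{\mu\lambda\lambda'}=\int\psi_\mu\psi_\lambda\psi_{\lambda'}$, and write $j,k,k'$ for the levels of $\mu,\lambda,\lambda'$. Then $(FG)_\mu=\sum c_{\mu\lambda\lambda'}F_\lambda G_{\lambda'}$. By symmetry it suffices to treat the terms with $k'\le k$. By \eqref{eq:w},
\[
w_\mu(\nu+\nu')\le\omega(\mu,\lambda)\,\omega(\lambda,\lambda')\,w_\lambda(\nu)\,w_{\lambda'}(\nu').
\]
So it suffices to show, for nonnegative sequences $v,v'$ with $\|v\|_s,\|v'\|_s\le1$, that $\|z\|_s\lesssim1$, where
\[
z_\mu=\sum_{k'\le k}|c_{\mu\lambda\lambda'}|\,\omega(\mu,\lambda)^\sigma\omega(\lambda,\lambda')^\sigma v_\lambda v'_{\lambda'} .
\]
By \eqref{eq:wav}, $c_{\mu\lambda\lambda'}$ vanishes unless the two largest levels differ by at most a constant $c_1$. For every $x$ we have $\theta(\mu,\lambda)\le(1+2^j|x-x_\mu|)(1+2^k|x-x_\lambda|)$, and likewise for $\theta(\lambda,\lambda')$. Hence, for every $A$,
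\[
|c_{\mu\lambda\lambda'}|\lesssim2^{d(j-k+k')/2}\,\theta(\mu,\lambda)^{-A}\theta(\lambda,\lambda')^{-A}.
\]
We take $A=(d+1)(1+\sigma)$. Two groups of terms remain.

\emph{Terms with $|j-k|\le c_1$.} Here $\omega(\mu,\lambda)\lesssim\theta(\mu,\lambda)^{d+1}$ and $\omega(\lambda,\lambda')\lesssim(1+k')^2\theta(\lambda,\lambda')^{d+1}$. Since $v'_{\lambda'}\le2^{-sk'}$ and $s>d/2$, the sum over $\lambda'$ is bounded by a constant times $\sum_{k'}(1+k')^{2\sigma}2^{(d/2-s)k'}<\infty$. What is left is $\sum_{|k-j|\le c_1}\theta(\mu,\lambda)^{-d-1}v_\lambda$. Its $H^s$ norm is bounded by \eqref{eq:count} and Schur's test.

\emph{Terms with $j<k-c_1$.} Then $k-c_1\le k'\le k$, so $\omega(\lambda,\lambda')\lesssim\theta(\lambda,\lambda')^{d+1}$. The sequence $\tilde v_\lambda=\sum_{k-c_1\le k'\le k}\theta(\lambda,\lambda')^{-d-1}v'_{\lambda'}$ has $\|\tilde v\|_s\lesssim1$, and so $\sum_{|\lambda|=k}v_\lambda\tilde v_\lambda\lesssim2^{-2sk}$. By \eqref{eq:count}, the contribution of these terms to $2^{sj}\sum_{|\mu|=j}z_\mu$ is at most a constant times
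\[
2^{(s+d/2)j}\sum_{k>j}(1+k-j)^{2\sigma}2^{d\sigma(k-j)}2^{-2sk}\lesssim2^{(d/2-s)j},
\]
because $d\sigma<2s$. This is summable in $j$.
\end{proof}

\subsection{Inversion of the linearized equation}
Let $T=\sD S\in\Psi_0$. We use Allan's local principle \cite{Al}, see also \cite[Chap.~1]{BS}, in the following form. Let $\mathfrak Z$ be a closed subalgebra of the centre of a unital complex Banach algebra, containing the unit. An element of the algebra is invertible if, for each maximal ideal of $\mathfrak Z$, it is invertible modulo the closed two-sided ideal which that maximal ideal generates.

\begin{proposition}\label{prop:wiener}
Let $B\in H^s$ have the two properties in Assumption~\ref{ass}(ii). Then $L=I-TB$ is an isomorphism of $H^s$ and of $\cA$, and $I-SB\sD$ is an isomorphism of $H^{s+m}$.
\end{proposition}
\begin{proof}
Recall that $I-UV$ is injective, or invertible, exactly when $I-VU$ is. Thus $L$ is injective on $H^s$, and $L'=I-TB'$ is an isomorphism of all $H^\tau$, $\tau>-\kappa$, for smooth $B'$ near $B$. By Section~\ref{sec:eq}, $L'^{-1}\in\Psi_0$.

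Let $\cC$ consist of the bounded operators on $H^s$ that act boundedly on $\cA$, with the operator norm on $\cA$. This norm dominates the one on $H^s$, and evaluation at a point $h$ is continuous on $\cA$. Hence $\cC$ is a Banach algebra. Let $\cC_0$ and $\cK$ be the closures of $\Psi_0$ and $\Psi_1$ in $\cC$. Then $\cK$ is a two-sided ideal of $\cC_0$. Finite matrices belong to $\Psi_1$, so by Lemma~\ref{lem:lin} they are dense in $\cK$. In particular the elements of $\cK$ are compact on $H^s$.

By Lemma~\ref{lem:alg} and the density of trigonometric polynomials, multiplication by a scalar $b\in H^s$ lies in $\cC_0$. It is central modulo $\cK$, because $\ad_\phi\Psi_0\subset\Psi_1$. Let $\mathfrak Z$ be the closure of these multiplications in $\cC_0/\cK$. A character of $\mathfrak Z$ induces a character of the algebra $H^s$, which is evaluation at some $x_0\in\T^d$. So the corresponding maximal ideal contains every $b\in H^s$ with $b(x_0)=0$.

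Choose a smooth $B'$ near $B$ with $B'(x_0)=B(x_0)$. Then $L-L'=T(B'-B)$ lies in the ideal generated by this maximal ideal, and $L'$ is invertible in $\cC_0$. By the local principle, $L$ is invertible modulo $\cK$. Hence $L$ is a Fredholm operator on $H^s$. It is a norm limit of the isomorphisms $L'$, so its index is zero. Being injective, it is an isomorphism of $H^s$.

It remains to show that $L^{-1}\in\cC$. Let $W\in\cC_0$ be an inverse of $L$ modulo $\cK$. Write $WL=U_1-K_1$ and $LW=U_2-K_2$, with finite matrices $K_i$ and $\|I-U_i\|_\cC<1$. On $H^s$ we have $L^{-1}=U_1^{-1}(W+K_1L^{-1})$ and $L^{-1}=(W+L^{-1}K_2)U_2^{-1}$. Therefore
\[
L^{-1}=U_1^{-1}\big(W+(K_1W+K_1L^{-1}K_2)U_2^{-1}\big).
\]
Since $K_1L^{-1}K_2$ is a finite matrix, the right-hand side belongs to $\cC$.
\end{proof}

\subsection{Solution of the equation in $\cA$}
\begin{proposition}\label{prop:local}
Let Assumption~\ref{ass} and \eqref{eq:sigma} hold, with $s<\alpha$. There are $\rho,C>0$ such that for every real $z$ with $\dist_{H^s}(z,K)\le\rho$ there is $F^z\in\cA^{s+m}$ with
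\[
\|F^z\|_{\cA^{s+m}}\le C,\qquad\cG(z+\rho h)=F^z(h)\quad\text{for all real $h$ with }\|h\|_s\le1 .
\]
\end{proposition}
\begin{proof}
\textbf{Step 1.} Fix $a_0\in K$, and put $v_0=\sD\cG(a_0)$ and $z_0=(g,a_0,v_0)\in H^s$. The map $\Phi$ extends holomorphically to a neighbourhood of the compact range of $z_0$. As $s>d/2$, the linear map $\varphi\mapsto\varphi\circ z_0$ is bounded from $C^l$ of a neighbourhood of this range to $H^s$, for some $l$. Cauchy's estimates then give $\|(\partial^\beta\Phi)(z_0)/\beta!\|_s\le C^{1+|\beta|}$. By Lemma~\ref{lem:alg}, the series
\[
\Phi(z_0+Z)=\sum_\beta\frac{(\partial^\beta\Phi)(z_0)}{\beta!}Z^\beta
\]
defines a holomorphic map from a neighbourhood of $0$ in $\cA$ to $\cA$. With Lemma~\ref{lem:lin}, the map
\[
(\varrho,V)\mapsto v_0+V-T\Phi(g,a_0+\varrho\,{\rm Id},v_0+V)
\]
is holomorphic near $(0,0)\in\mathbb C\times\cA$. It vanishes there, and its derivative in $V$ is $L$. Proposition~\ref{prop:wiener} and the implicit function theorem provide zeros $V_\varrho\in\cA$ with $V_\varrho\to0$ as $\varrho\to0$.

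For small $\varrho>0$ and real $h$ with $\|h\|_s\le1$, both $v_0+V_\varrho(h)$ and $\sD\cG(a_0+\varrho h)$ solve $v=T\Phi(g,a_0+\varrho h,v)$. Both are close to $v_0$ in $H^{s_0}$, uniformly in $h$. Since $L$ is an isomorphism of $H^{s_0}$, such solutions are locally unique, so they coincide. Thus
\[
\cG(a_0+\varrho\,\cdot)=S\Phi(g,a_0+\varrho\,{\rm Id},v_0+V_\varrho)\in\cA^{s+m}.
\]

\textbf{Step 2.} Let $\|c\|_s+\vartheta\le1$, $\vartheta\ge0$, and $G(h)=F(c+\vartheta h)$. Since $w_\mu$ is nondecreasing, the binomial formula gives $G^*(y)\le F^*(|c|+\vartheta y)$, where $|c|=(|c_\lambda|)_\lambda$. So this substitution does not increase the norm. Cover $K$ by finitely many balls with centres $a_i\in K$ and radii $\varrho_i/3$, with $\varrho_i$ from Step~1. The assertion holds with $\rho=\min_i\varrho_i/3$.
\end{proof}

\section{Sparse-grid interpolation, emulation and least squares}\label{sec:int}
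Let $s,\sigma,\rho$ be as in Proposition~\ref{prop:local}, and let $P_J$ be the projection onto the coordinates in $\cI_J$. By compactness we can fix $J$ with $\|a-P_Ja\|_s\le\rho/4$ on $K$. We split $a=z+h$ with $z=P_Ja$.

\subsection{The interpolant}
For the fine variables, fix positive numbers $(b_\lambda)_{\lambda\notin\cI_J}$ with $\|b\|_s\le\rho/4$, and distinct points $\chi_0=0,\chi_1,\dots$ in $[-1,1]$. Let $I_i^\lambda$ be interpolation in $h_\lambda$ at $b_\lambda\chi_0,\dots,b_\lambda\chi_i$, and $I^\lambda_{-1}=0$. For a finite downward closed set $\Lambda$, the sparse-grid interpolant
\[
I_\Lambda=\sum_{\nu\in\Lambda}\bigotimes_\lambda(I^\lambda_{\nu_\lambda}-I^\lambda_{\nu_\lambda-1})
\]
uses $|\Lambda|$ point values and reproduces $\bbP_\Lambda$ \cite{CCS}. By Newton's formula,
\[
|(I^\lambda_i-I^\lambda_{i-1})h_\lambda^l|\le\binom li b_\lambda^{l-i}(|h_\lambda|+b_\lambda)^i,
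\]
and the left-hand side vanishes for $i>l$. The monomial $h^\nu$ is the sum of all its tensorized differences, and $h^\nu-I_\Lambda h^\nu$ is a partial sum. Hence
\begin{equation}\label{eq:mono}
|h^\nu-I_\Lambda h^\nu|\le(|h|+2b)^\nu\qquad\text{for all }\nu .
\end{equation}

For the coarse variables, take a smooth $\zeta:\R^{\cI_J}\to[0,1]$ that equals $1$ on $P_JK$ and is supported within $H^s$-distance $\rho/4$ of $P_JK$. Let $z_i$ be the tensor Chebyshev nodes of degree $q\ge2$ on a box containing $\supp\zeta$, and let $\ell_i$ be their Lagrange polynomials. Given numbers $n_\mu>0$, define
\begin{equation}\label{eq:p}
p_\mu(z+h)=\sum_{i:\,\zeta(z_i)\ne0}\ell_i(z)\,\zeta(z_i)\,I_{\Lambda_\mu(n_\mu)}[\cG_\mu(z_i+\cdot)](h).
\end{equation}
This polynomial has exponents in $\Gamma_\mu(q,n_\mu)$ and uses at most $|\Gamma_\mu(q,n_\mu)|$ values of $\cG_\mu$.

\begin{proposition}\label{prop:int}
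For $t\le s+m$ and every $A>0$,
\[
\sup_{a\in K}\Big\|\cG(a)-\sum_\mu p_\mu(a)\psi_\mu\Big\|_t
\le C_Aq^{-A}+C(\log q)^{d_J}\sup_\mu\frac{2^{-(s+m-t)|\mu|}}{\max\{1,n_\mu\}^{\sigma}} .
\]
The same bound holds if $I_\Lambda$ is replaced by truncation of the Taylor series to $\Lambda$.
\end{proposition}
\begin{proof}
Let $a=z+h\in K$. Proposition~\ref{prop:local} and Cauchy's estimates bound each derivative of $z'\mapsto\zeta(z')\cG(z'+h)\in H^{s+m}$, uniformly in $h$. The Lebesgue constant satisfies $\sum_i|\ell_i(z)|\lesssim(\log q)^{d_J}$. Jackson's theorem, applied to the pairings with unit functionals, gives
\[
\Big\|\cG(a)-\sum_i\ell_i(z)\zeta(z_i)\cG(z_i+h)\Big\|_{s+m}\le C_Aq^{-A}.
\]
Next, $y=(|h|+2b)/\rho$ belongs to $Y$. A monomial in the fine variables with exponent outside $\Lambda_\mu(n_\mu)$ has weight at least $\max\{1,n_\mu\}$. By \eqref{eq:mono},
\[
\big|\cG_\mu(z_i+h)-I_{\Lambda_\mu(n_\mu)}[\cG_\mu(z_i+\cdot)](h)\big|\le\max\{1,n_\mu\}^{-\sigma}(F^{z_i})^*_\mu(y).
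\]
This also holds for Taylor truncation. Take the $H^t$ norm, use $\|(F^{z_i})^*(y)\|_{s+m}\le C$, and sum over $i$.
\end{proof}

In what follows $n\ge2$ and $q=\lceil n^\eps\rceil$. We first choose $s$ close to $\alpha$, with $s+m>t$, and $\sigma$ close to $(\alpha+\kappa)/d$. This fixes $J$. We then choose $\eps>0$ small and take $A=\sigma/\eps$, so that $q^{-A}\le n^{-\sigma}$. Small budgets are covered by the zero surrogate and a larger constant.

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Take $n_\mu=n$ for all $\mu$. The error in $H^{s+m}$ is $O(n^{-\sigma}(\log n)^{d_J})$, and $|\Gamma_\mu|\lesssim n^{1+\eps d_J}$ by \eqref{eq:card}. Expressing the error in terms of this cardinality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(i)]
Take $n_\mu=n2^{-d|\mu|}$. Only levels with $2^{d|\mu|}\le n$ are active, and $\sum_\mu|\Gamma_\mu|\lesssim n^{1+\eps d_J}\log n$. With $R'=\min\{\sigma,(s+m-t)/d\}$, the supremum in Proposition~\ref{prop:int} is at most
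\[
\sup_\mu\big(2^{d|\mu|}\max\{1,n_\mu\}\big)^{-R'}\le n^{-R'} .
\]
The exponent $R'$ is as close to $R$ as we wish.
\end{proof}

\subsection{Emulation by ReLU networks}
\begin{proof}[Proof of Theorem~\ref{thm:rate}(ii)]
Use the Taylor version of the preceding surrogate. It is a sum of at most $\sum_\mu|\Gamma_\mu|$ terms
\[
\zeta(z_i)\,F^{z_i}_{\mu\nu}\,\ell_i(z)\,(h/\rho)^\nu\,\psi_\mu,\qquad|\nu|\le\log_{16}n\lesssim q .
\]
The variables $2^{s|\lambda|}h_\lambda/\rho$ lie in $[-1,1]$ on $K$. Testing the norm of $F^{z_i}$ with $y_\lambda=2^{-s|\lambda|}/|\nu|$ on $\supp\nu$ gives
\[
|F^{z_i}_{\mu\nu}|\,\|\psi_\mu\|_{s+m}\prod_\lambda2^{-s|\lambda|\nu_\lambda}\le C|\nu|^{|\nu|}.
\]
Each $\ell_i$ is a product of $qd_J$ affine functions of one variable, bounded by $Cq^2$ on the box. So each term is a multiple of $\psi_\mu$ of norm at most $e^{Cq\log q}$, times a product of $O(q)$ affine functions of single coordinates with values in $[-1,1]$.

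A product of $l$ numbers in $[-1,1]$ is computed to accuracy $\gamma\in(0,1)$ by a ReLU network of size $O(1+l\log(l/\gamma))$ \cite[Sec.~3]{SZ}. Pad all products to the same length and take $\gamma=e^{-C'q\log q}$ with $C'$ large. The total emulation error is then $O(n^{-\sigma})$, and the size is $O(q^3\sum_\mu|\Gamma_\mu|)$. This proves the claim for wavelets.

Along a path from $\mu$ to $\lambda$ the product of the weights \eqref{eq:omega} is at least $2^{d(|\lambda|-|\mu|)}$. So the network uses only input and output levels $j$ with $2^{dj}\lesssim n$. The Meyer coefficients of level $j$ are obtained from $O(2^{dj})$ Fourier coefficients by multiplication with a window, folding modulo $2^j$, and a discrete Fourier transform, once for each wavelet type. With the fast Fourier transform, this map and its transpose are linear circuits of depth $O(\log n)$ with $O(n)$ weights per layer, for all the levels together. ReLU networks realize them exactly, since $x={\rm ReLU}(x)-{\rm ReLU}(-x)$. The Fourier encoder and decoder thus cost $O(n\log n)$ further weights.
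\end{proof}

\subsection{Least squares}\label{sec:ls}
\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Let $L_\nu$ be the tensorized Legendre polynomials that are orthonormal in $L^2(\pi)$. Since $\|L_\nu\|_\infty^2=\prod_\lambda(2\nu_\lambda+1)$, \eqref{eq:card} gives, for every $\mu$,
\[
\sum_{\nu\in\Gamma_\mu(q,n)}\|L_\nu\|_\infty^2\le\Theta:=2n(q+1)^{2d_J}.
\]
Choose the largest $n$ with $\Theta\le M^{1-\eps}$. Let $G_\mu$ be the empirical Gram matrix of these $L_\nu$. By \cite[Thm.~1]{CDL}, the event $\|G_\mu-I\|>1/2$ has probability at most $2\Theta e^{-M/(10\Theta)}$. On this event put $\hat p_\mu=0$. Otherwise let $\hat p_\mu$ be the least squares fit to $(\cG_\mu(a_i))_{i\le M}$ in $\bbP_{\Gamma_\mu(q,n)}$.

We estimate one coefficient as in \cite{CDL}. Let $e_\mu$ be the residual of the $L^2(\pi)$-projection of $\cG_\mu$ onto this space, and let $\beta_\nu=M^{-1}\sum_ie_\mu(a_i)L_\nu(a_i)$. Then $\E|\beta|^2\le(\Theta/M)\|e_\mu\|^2$. Outside the exceptional event, $\|\cG_\mu-\hat p_\mu\|^2=\|e_\mu\|^2+|G_\mu^{-1}\beta|^2$. Hence, with norms in $L^2(\pi)$,
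\[
\E\|\cG_\mu-\hat p_\mu\|^2\le5\|e_\mu\|^2+2Me^{-M^\eps/10}\|\cG_\mu\|^2 .
\]
Multiply by $2^{2(s+m)|\mu|}$ and sum over $\mu$. We have $\|e_\mu\|\le\|\cG_\mu-p_\mu\|$ for the polynomials \eqref{eq:p} with $n_\mu=n$, and $\cG(K)$ is bounded in $H^{s+m}$. So the sum is $O(n^{-2\sigma}(\log n)^{2d_J})$. Let $\hat\cG_M$ be the sum of $\hat p_\mu\psi_\mu$ over the finitely many $\mu$ with $2^{(s+m-t)|\mu|}\le M^\sigma$. The omitted levels contribute $O(M^{-\sigma})$ in $H^t$. Since $n\gtrsim M^{(1-\eps)/(1+2\eps d_J)}$, the theorem follows.
\end{proof}

\section{Examples}\label{sec:ex}
Suppose that Assumption~\ref{ass}(ii) holds at one solution $(a_0,u_0)\in H^\alpha\times H^{\alpha+m}$ of \eqref{eq:eq}. By Proposition~\ref{prop:wiener} it then holds at all nearby solutions, and the implicit function theorem applies in both $H^\alpha$ and $H^{s_0}$. So the whole assumption holds on a ball $a_0+B_r^\alpha$. The theorems apply equally to any larger compact set over which a regular, nondegenerate branch continues.

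\subsection{Nonlinear elliptic systems on the torus}
Consider a square system
\[
\sum_{|\beta|\le m'}\partial^\beta\Phi_\beta(g,a,\sD u)=0
\]
with analytic $\Phi_\beta$. Write $u=\sum_{|\gamma|\le m}S_\gamma\partial^\gamma u$ with Fourier multipliers $S_\gamma$ of order at most $-m$. From the right-hand side subtract $(1-\Delta)^{-(m+m')/2}$ applied to the system. This gives \eqref{eq:eq}, with $S\in\Psi_m$ for every $\kappa$.

Suppose that the linearized system is elliptic and is an isomorphism from $H^{s_0+m}$ to $H^{s_0-m'}$. For smooth $B'$ near $B$, the operator $I-SB'\sD$ is then an elliptic pseudodifferential operator of order zero that is invertible on $H^{s_0+m}$. It is therefore invertible on every Sobolev space, and (ii) holds with $\kappa=\alpha$. Instances are the capillarity and Monge--Amp\`ere equations
\[
-\nabla\cdot\frac{\nabla u}{\sqrt{1+|\nabla u|^2}}+u=a,\qquad\log\det(I+\nabla^2u)=u+a .
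\]

\subsection{Dirichlet problems on smooth domains}
Let $\Omega$ be a smooth domain with closure in $(0,1)^d$, and consider
\[
-\nabla\cdot\Phi_1(g,a,u,\nabla u)+\Phi_0(g,a,u,\nabla u)=0\ \text{ in }\Omega,\qquad u|_{\partial\Omega}=0 .
\]
We assume that $\Phi_0,\Phi_1$ are analytic for all real arguments, and that the linearization at the solution is strongly elliptic on $\overline\Omega$ and injective on $H_0^1(\Omega)$. We show that (ii) holds with $m=1$ and $\kappa=1/2$ for an extension of $u$ to $\T^d$.

A strongly elliptic second order system with smooth coefficients and trivial kernel is an isomorphism from $\{u\in H^{\tau+1}(\Omega):u|_{\partial\Omega}=0\}$ to $H^{\tau-1}(\Omega)$ for all $\tau>-1/2$. Here $H^\tau(\Omega)$ is the space of restrictions. For $\tau\ge0$ this is the classical shift theorem with interpolation, and the remaining range follows by duality; see \cite{LM}. Let $G$ be the inverse of the Dirichlet operator $-\Delta$. Since $\ad_\phi G=G[-\Delta,\phi]G$, each commutator gains one derivative.

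We use Rychkov's extension operator $E$ \cite[Thm.~4.1]{Ry}, patched together with smooth cutoffs. On a special Lipschitz domain $\Omega'$ it is
\[
Ev=\sum_{j\ge0}\tilde\varphi_j*\big(1_{\Omega'}(\varphi_j*v)\big).
\]
The kernels are Schwartz functions supported in a cone. For $j\ge1$ they are the $L^1$-normalized dyadic dilates of functions whose moments all vanish. By the Littlewood--Paley inequalities, any operator of this form is bounded on every $H^\tau$. A commutator with $x_i$ multiplies one kernel by $x_i$. This preserves the support and moment conditions and produces a factor $2^{-j}$, so it gains one derivative. The same holds for commutators with exponentials, by integrating the $\xi$-derivatives of $e^{-\mathrm i\xi\cdot x}Ee^{\mathrm i\xi\cdot x}$. Hence
\[
S(F_0,F_1)=E\,G\big((F_0-\nabla\cdot F_1)|_\Omega\big)
\]
belongs to $\Psi_1$ with $\kappa=1/2$, and $Eu$ solves \eqref{eq:eq} with $\Phi=(-\Phi_0,\nabla u-\Phi_1)$.

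Exchanging factors as in the proof of Proposition~\ref{prop:wiener} shows that $I-SB'\sD$ is injective, or invertible, exactly when the associated linear Dirichlet problem is. The linearized problem is an isomorphism from $H_0^1(\Omega)$ to $H^{-1}(\Omega)$, by G\aa rding's inequality and the Fredholm alternative. This persists for $B'$ near $B$, and the shift theorem gives (ii). In particular, Theorem~\ref{thm:rate} yields the full decoder exponent $(\alpha+1-t)/d$ in $H^t(\Omega)$ for $1/2\le t<\alpha+1$.

\subsection{Diffusion equation on the torus}\label{sec:torus}
\subsubsection{Operator $\cG$}
In \eqref{eq:darcy} let $\bar a\in H^\alpha$ and $f=-\nabla\cdot F$ with $F\in H^\alpha$. Let $K$ be $B^\alpha_r$ or $C^\alpha_r$, and suppose that $\bar a+a>0$ for all $a\in K$. With $S=\Delta^{-1}\nabla\cdot$, normalized to mean zero, the problem reads
\[
u=S\big(F+(1-\bar a-a)\nabla u\big).
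\]
The Lax--Milgram lemma and elliptic regularity for smooth coefficients give (ii) with $\kappa=\alpha$. Proposition~\ref{prop:wiener} and the continuity of inversion then give (i). So Assumption~\ref{ass} holds for every radius for which the coefficient stays positive.

\subsubsection{Proof of Theorem~\ref{thm:lower}}
Now $\bar a=1$ and $v_0:=\nabla\cG(0)=\cos(2\pi x_1)e_1$. Let $\Pi=\nabla S$ be the orthogonal projection onto gradients, with symbol $\hat\Pi(\xi)=\xi\xi^\top/|\xi|^2$. Then $v=\nabla\cG(a)$ satisfies
\begin{equation}\label{eq:LS}
v=v_0-\Pi(av),\qquad v=\sum_{l\ge0}(-\Pi a)^lv_0 .
\end{equation}
For small $r$ the series converges in $H^{s_0}$, and $\|a\|_{L^\infty}+\|v-v_0\|_{L^\infty}\lesssim r$ on $B_r^\alpha\cup C_r^\alpha$. It suffices to treat large $N$ and $M$.

\begin{proof}[Proof of (i)]
Consider the real trigonometric polynomials $h$ whose frequencies satisfy $n\le|\xi_1|\le2n$, $\xi_1\in4\Z$, and $|\xi_i|\le n$ for $i>1$. For a suitable $n\simeq N^{1/d}$ they form a space of dimension greater than $N$. Choose such an $h$ with $\|h\|_\alpha=r$ on which the $N$ functionals vanish. Then $\tilde\cG(h)=\tilde\cG(0)$, so the error is at least $\|e\|_t/2$, where $e=\cG(h)-\cG(0)$. This function solves
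\[
-\nabla\cdot((1+h)\nabla e)=\partial_1(h\cos2\pi x_1).
\]
The right-hand side has $H^{t-2}$ norm $\simeq n^{t-1-\alpha}$. For $|t-1|\le\alpha$, multiplication by $1+h$ is bounded on $H^{t-1}$ uniformly in $n$. Hence $\|e\|_t\gtrsim n^{t-1-\alpha}$ in this range.

For $t<1-\alpha$, test the equation with $\cG(0)$ and with $e$, and use $\int h|v_0|^2=0$. This gives $\langle f,e\rangle=\int(1+h)|\nabla e|^2$. By the case $t=1$, $\|e\|_t\gtrsim\langle f,e\rangle\gtrsim n^{-2\alpha}$.
\end{proof}

\begin{proof}[Proof of (ii)]
Write $a=a'+h$, where $h$ is the part of level $j$, and put $b=r2^{-(\alpha+d/2)j}$. The operator $Uh=-S(hv_0)$ is bounded from $L^2$ to $H^1$. With $v'=\nabla\cG(a')$, \eqref{eq:LS} gives $v-v'=-\Pi(hv')-\Pi(a(v-v'))$. Hence
\[
\|\cG(a)-\cG(a')-Uh\|_1\le Cr\|h\|_0\le Cr\,b\,2^{dj/2}.
\]
If the first tensor factor of $\psi_\lambda$ is a wavelet, its frequencies satisfy $|\xi_1|\simeq2^j$. For large $j$ we then have $\|U\psi_\lambda\|_1\simeq\|\psi_\lambda\cos2\pi x_1\|_0$, and this is $\gtrsim1$ for a fixed proportion of the centres. The coefficients of $h$ are centred, have variance $b^2/3$, and are independent of each other and of $a'$. Therefore
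\[
\int\dist(\cG(a')+Uh,W)^2\,d\pi\ge\frac{b^2}3\sum_{|\lambda|=j}\dist(U\psi_\lambda,W)^2\ge\frac{b^2}3\big(c2^{dj}-M\|U\|^2\big).
\]
The constants $c,C$ do not depend on $r$. Choose $2^{dj}\simeq M$ so that the bracket is at least $c2^{dj}/2$. For small $r$, the root mean square distance of $\cG(a)$ from $W$ is then $\gtrsim b2^{dj/2}\simeq M^{-\alpha/d}$.
\end{proof}

\begin{proof}[Proof of (iii)]
Let $\Lambda$ be the downward closed set. Put $P=\langle f,p\rangle$ and
\[
Q(a)=\langle f,\cG(a)\rangle=\sum_{l\ge0}Q_l(a),\qquad Q_l(a)=\int v_0\cdot(-\Pi a)^lv_0,\qquad|Q_l(a)|\le\|a\|_{L^\infty}^l .
\]
It suffices to bound $\eps=\sup_{B_r^\alpha}|Q-P|$ from below. Fix $k\ge3$. Constants may depend on $k$.

\textbf{Step 1: coefficients of one sign.} Let $c_i=2^{i-1}$ for $i<k$ and $c_k=c_1+\dots+c_{k-1}$. No signed sum over a nonempty proper subfamily of the $c_i$ vanishes. For a small fixed $\eta>0$ and a large integer $n$, put $n'=\lfloor\eta n\rfloor$ and
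\[
\Xi_i=c_ine_1+\{1,\dots,n'\}^d\quad(i<k),\qquad\Xi_k=c_kne_1+\{1,\dots,kn'\}^d .
\]
These sets are disjoint. Let $\varphi_\xi(x)=\prod_{i=1}^d\cos(2\pi\xi_ix_i)$. For $X=(\xi^1,\dots,\xi^k)\in\Xi_1\times\dots\times\Xi_k$, let $\gamma_X$ be the coefficient of $y_1\cdots y_k$ in $(-1)^kQ_k(\sum_iy_i\varphi_{\xi^i})$.

Expand the cosines into exponentials and use $\Pi v_0=v_0$. Then $\gamma_X$ is a fixed positive constant times a sum of terms
\[
e_1^\top\hat\Pi(\beta_{k-1})\cdots\hat\Pi(\beta_1)e_1,
\]
one for each ordering of the factors and each choice of signs with total frequency zero. Each $\beta_l$ is $\pm e_1$ plus a sum of reflected frequencies from $l$ different sets $\Xi_i$. By the choice of the $c_i$, $\hat\Pi(\beta_l)=e_1e_1^\top+O(\eta)$. For small $\eta$ every term is therefore at least $1/2$. So $\gamma_X\ge0$ for all $X$, and $\gamma_X\gtrsim1$ for the $(n')^{d(k-1)}$ \emph{resonant} tuples, those with $\xi^k=\xi^1+\dots+\xi^{k-1}$.

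For a function $H$ of $a$, define
\[
\Delta_XH(y)=\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}H\Big(\sum_{i\in I}y_i\varphi_{\xi^i}\Big).
\]
This retains the monomials whose set of variables is exactly $X$. Thus
\begin{equation}\label{eq:DQ}
\Delta_XQ(y)=(-1)^k\gamma_Xy_1\cdots y_k+O(|y|^{k+1}),
\end{equation}
and the same holds for $Q^{(l)}=Q_0+\dots+Q_l$ if $l\ge k$. Let $N_X$ be the number of $\nu\in\Lambda$ with support $X$, so that $\sum_XN_X\le N$. Put $\rho=cn^{-\alpha}$. All inputs $\sum y_\xi\varphi_\xi$ used below have $\|y\|_{\ell^2}\lesssim\rho$, and we fix $c$ so small that they lie in $B_r^\alpha$.

\textbf{Step 2: the exponent $\alpha/d$.} Choose $n\simeq N^{1/(d(k-1))}$ such that there are more than $N$ resonant tuples. One of them has $N_X=0$, and so $\Delta_XP=0$. Evaluating \eqref{eq:DQ} at $(\rho,\dots,\rho)$ gives
\begin{equation}\label{eq:low1}
\eps\gtrsim\rho^k\simeq N^{-\frac\alpha d\frac k{k-1}} .
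\end{equation}

\textbf{Step 3: the exponent $2\alpha/d-1$.} Now choose $n^{dk/2}\simeq N$. Put $\vartheta=\rho n^{-d/2}$ and $\bar y=(\vartheta,\dots,\vartheta)$. Consider the random input $a=\vartheta\sum_\xi\iota_\xi\varphi_\xi$, where the $\iota_\xi\in\{0,1\}$ are independent and have mean $\tau_i\in[0,1]$ for $\xi\in\Xi_i$. Then $\|a\|_{L^\infty}\lesssim\vartheta n^d\simeq n^{d/2-\alpha}$. As $\alpha>d/2$, there is a fixed $l\ge k$ with $|Q(a)-Q^{(l)}(a)|\lesssim\rho^k$.

Let $H=Q^{(l)}-P$. Since $\Lambda$ is downward closed, each $\nu\in\Lambda$ has $|\supp\nu|\le\log_2N$. So $\E H(a)$ is a polynomial in $\tau$ of degree $O(\log N)$, bounded by $C(\eps+\rho^k)$ on $[0,1]^k$. Its coefficient of $\tau_1\cdots\tau_k$ is $\sum_X\Delta_XH(\bar y)$. Markov's inequality for polynomials, applied in each variable, gives
\begin{equation}\label{eq:markov}
\Big|\sum_X\Delta_XH(\bar y)\Big|\lesssim(\log N)^{2k}(\eps+\rho^k).
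\end{equation}
By \eqref{eq:DQ}, Step~1 and $\vartheta n^d\to0$,
\begin{equation}\label{eq:main}
\Big|\sum_X\Delta_XQ^{(l)}(\bar y)\Big|\ge c'\vartheta^kn^{d(k-1)}-C\vartheta^{k+1}n^{dk}\gtrsim\rho^kN^{1-2/k}.
\end{equation}

It remains to bound the contribution of $P$. The polynomial $\Delta_XP$ is bounded by $C(\eps+\rho^k)$ on $[-\rho,\rho]^k$. By downward closedness its exponents satisfy $\nu_1\cdots\nu_k\le N_X$. Substitute $y_i=\rho\sin\phi_i$, and split the result with dyadic tensor product de la Vall\'ee Poussin kernels. This gives $O((\log N)^k)$ trigonometric polynomials, each bounded by $C(\eps+\rho^k)$, and each with coordinate degrees whose product is $O(N_X)$. Bernstein's inequality yields
\[
|\partial_1\cdots\partial_k\Delta_XP|\lesssim\rho^{-k}N_X(\log N)^k(\eps+\rho^k)\quad\text{on }[-\rho/2,\rho/2]^k .
\]
Since $\Delta_XP$ vanishes on the coordinate hyperplanes, $\Delta_XP(\bar y)$ is the integral of this derivative over $[0,\vartheta]^k$. As $(\vartheta/\rho)^k\simeq1/N$, we get $\sum_X|\Delta_XP(\bar y)|\lesssim(\log N)^k(\eps+\rho^k)$. With \eqref{eq:markov} and \eqref{eq:main},
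\[
\rho^kN^{1-2/k}\lesssim(\log N)^{2k}(\eps+\rho^k).
\]
For large $N$ the term $\rho^k$ on the right can be absorbed, and $\rho^k\simeq N^{-2\alpha/d}$. So $\eps\gtrsim N^{1-2\alpha/d-2/k}(\log N)^{-2k}$. Taking $k$ large here and in \eqref{eq:low1} proves (iii).
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:rough}}
The set $K$ contains a ball $B_r^{\alpha'}$ for every $\alpha'>d/2$. Letting $\alpha'\downarrow d/2$ in Theorem~\ref{thm:lower}(iii) excludes an algebraic rate for spectral surrogates.

For networks we emulate a fixed point iteration, as in \cite{KLM}. By interpolation, $\|\Pi\|_{L^p\to L^p}\le3/2$ for some $p>2$. So \eqref{eq:LS} bounds $\nabla\cG(a)$ in $L^p$, uniformly on $K$. The tensor Fej\'er mean $a_n$ of degree $n$ satisfies $\|a_n\|_{L^\infty}\le1/2$ and $\|a-a_n\|_0\lesssim n^{-\min\{\alpha,1\}}$. By \eqref{eq:LS} and H\"older's inequality,
\[
\|\cG(a)-\cG(a_n)\|_1\lesssim\|(a-a_n)\nabla\cG(a)\|_0\lesssim\|a-a_n\|_0^{1-2/p}.
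\]
The map $v\mapsto v_0-\Pi(a_nv)$ contracts by the factor $1/2$ in $L^2$. So $O(\log n)$ steps, started at zero, approximate $\nabla\cG(a_n)$ to accuracy $1/n$. The iterates are trigonometric polynomials of degree $O(n\log n)$ with bounded coefficients. Each step consists of linear operations and $n^{O(1)}$ products of bounded numbers. Emulate these products to accuracy $n^{-C}$ with $C$ large; the contraction keeps the accumulated error below $1/n$. A final linear layer recovers the coefficients of $u$ from those of $\nabla u$. The network has size $n^{O(1)}$ and an error that decays algebraically in $n$. \qed

\section{Concluding remarks and further developments}
For the elliptic problems considered here, analyticity together with locality makes the nonlinear solution operator as compressible as the encoder and decoder allow, in the range $t\ge m-\kappa$. A network attains this rate from Fourier coefficients because it can change basis at nearly linear cost. A spectral surrogate has to be given the local basis by its encoder.

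Several questions remain. All upper bounds lose an arbitrarily small $\delta$ in the exponent, and the level $J$ and the constants come from a compactness argument. Theorems~\ref{thm:comp}--\ref{thm:learn} need $\alpha>d/2$, so they do not contain the low-regularity results of \cite{BCDS,BV}. Polygonal domains are not covered, and on smooth domains we do not know whether the exponent $(\alpha+1/2)/d$ in Theorem~\ref{thm:comp} can be raised. Finally, we have not shown that the exponent in Theorem~\ref{thm:learn} is optimal among all estimators, or that the exponent in Theorem~\ref{thm:lower}(iii) is attained.

\end{document}
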